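\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\xh}{\hat x}
\newcommand{\uh}{\hat u}
\newcommand{\vh}{\hat v}
\newcommand{\ph}{\hat p}

\title[Singular arcs under linear perturbations of the cost]{Singular arcs under linear perturbations of the cost, with application to shooting for partially control-affine problems}
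\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study which singular arcs of a given nonlinear control system in $\R^n$ can be optimal for more than a negligible set of costs. The velocity is assumed to be an immersion in the control, and a term $a(t)x$ is added to the running cost, where $a$ is a polynomial of degree at most $N$ and $N\ge 2n$. For almost every $a$, we consider all normal extremals with measurable controls that satisfy the Legendre-Clebsch and Goh conditions. We prove that, at almost every time, their singular directions are exactly the flat directions of the velocity set, and that these directions are involutive. An analytic, strongly accessible system with a singular extremal of this kind is therefore locally partially control-affine, with developable velocity sets. Conversely, for free final state and under uniqueness and strengthened Legendre-Clebsch hypotheses, singular arcs of developable involutive systems persist for all small $a$. Under the same hypotheses, if a single control is singular and developability fails, then for almost every small $a$ the problem has no minimizer. For one affine control, a regular switching structure and large $N$, we give a shooting algorithm that converges locally quadratically to the relaxed minimizers for almost every small $a$.
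\end{abstract}
\maketitle

\section{Introduction}

This article is about the singular arcs of optimal control problems, and about the place held among such problems by the \emph{partially control-affine} ones, whose dynamics is
\begin{equation}\label{intro}
\dot x=f_0(t,x,u)+\sum_{i=1}^m v_if_i(t,x,u).
\end{equation}
Aronna \cite{A} obtained second order conditions for these problems. Aronna and Machado \cite{AM} used them to prove the convergence of a shooting algorithm, extending the work \cite{ABM} on totally affine systems. Their motivation comes from models of rocket flight, production and epidemics.

The whole theory rests on the conditions of Goh \cite{Goh}. Along an optimal singular arc the Hamiltonian satisfies $H_{uv}=0$, and the costate annihilates the brackets of the singular fields. These equations are imposed in addition to the ones that already determine the controls, so the optimality system is overdetermined. One would like to know for which models it can be expected to have solutions, and what becomes of the optimal control in the other models.

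We answer these questions in terms of the \emph{velocity set}, which is the set of pairs (velocity, running cost) available at a given time and state. We keep the system fixed and add to the running cost a term $a(t)x$, with $a$ a polynomial of sufficiently high degree. In a tracking problem this amounts to moving the target. Assuming that the velocity is an immersion in the control, we obtain three results.

\emph{Structure} (Theorem \ref{main}). Take any smooth system, not necessarily of the form \eqref{intro}. For almost every $a$, along every normal extremal satisfying the Legendre-Clebsch and Goh conditions, the kernel of the Legendre-Clebsch matrix is almost everywhere the space of flat directions of the velocity set, and these directions are involutive. Both notions are free of multipliers and can be computed from the data. If the system is analytic and strongly accessible, then near almost every singular point of the extremal it can be brought to the form \eqref{intro} with \emph{developable} velocity sets, that is, with tangent spaces that are constant along the rulings. For systems \eqref{intro} that fail this test we obtain a bang-bang principle (Corollary \ref{bang}).

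\emph{Persistence or non-existence} (Theorem \ref{alternative}). Let the final state be free, and let the relaxed problem have a unique solution, containing a singular arc on which strengthened minimum and Legendre-Clebsch conditions hold. If the system is developable and involutive, the arc survives every small perturbation $a$, so the test above is sharp (Corollary \ref{sharp}). If one control is singular and the system is not developable along the arc, then for an open set of small $a$ of full measure the problem has no minimizer.

\emph{Computation} (Theorem \ref{shooting}). For $m=1$ and a unique relaxed solution with a regular switching structure, a shooting algorithm with two copies of $u$ converges locally quadratically to the relaxed minimizers for almost every small $a$, whether or not the system is developable.

The closest earlier results are those of Bonnard and Kupka \cite{BK} and of Chitour, Jean and Tr\'elat \cite{CJT}. The latter show that a generic control-affine system with drift and at least two controls has no nontrivial trajectory satisfying Goh's condition. These theorems perturb the vector fields, so they give no information on a prescribed model and do not detect the systems in which singular arcs are stable. On the other hand they cover abnormal extremals, which no perturbation of the cost can remove. Perturbing only a potential is an idea of Ma\~n\'e \cite{Mane}. Aslani and Bernard \cite{AB} showed that a generic potential keeps the orbits of a smooth Hamiltonian flow from staying in suitable thin sets. Our Theorem \ref{typical} is an analogue for extremals that need not be the orbits of any flow and whose controls are only measurable. Dom\'inguez Corella and Wachsmuth \cite{DW} obtain bang-bang minimizers of affine problems by adding a linear control cost with a merely measurable coefficient. Smooth perturbations behave differently, as is known from the stability theorems for bang-singular-bang controls of Felgenhauer \cite{Fel} and of Poggiolini and Stefani \cite{PS}, which concern single-input affine systems. The duplication of $u$ in our algorithm is Gamkrelidze's description of sliding regimes \cite{Gam}.

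The plan is the following. Section \ref{sec:problem} contains the problem, the necessary conditions and the geometric notions. In Section \ref{sec:typical} we show that, for almost every cost, extremals satisfy no accidental equation, and in Section \ref{sec:structure} we deduce the main theorem. Section \ref{sec:persistence} deals with the converse and with non-existence, Section \ref{sec:shooting} with the algorithm, and Section \ref{sec:examples} with examples. Three technical proofs are collected in the Appendix.

\medskip
\textbf{Notations.} States are columns and costates are rows, and $\R^{n,*}$ is the space of rows. Partial derivatives are written $D_xh$ or $h_x$. Smooth means $C^\infty$. For functions $g,h$ of $(t,x,p)$ we let $\vec h:=(h_p,-h_x)$ be the Hamiltonian vector field of $h$, and $\{g,h\}:=\vec h\,g=g_xh_p-h_xg_p$.

\section{Statement of the Problem and Assumptions}\label{sec:problem}

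Let $\A_N$ be the space of polynomials $a:\R\to\R^{n,*}$ of degree at most $N$. It has dimension $n(N+1)$ and carries the Lebesgue measure. We always suppose that $N\ge 2n$. For $a\in\A_N$, problem $(\mathrm{OC}_a)$ is
\begin{align}
\text{minimize }\ &\phi(x(T))+\int_0^T\big(L(t,x,w)+a(t)x\big)\,\dd t\\
\text{subject to }\ &\dot x=f(t,x,w),\quad w(t)\in W\quad\text{a.e.},\label{state}\\
&x(0)=x_0 .
\end{align}
The data $f,L,\phi$ are smooth, $W$ is a subset of a Euclidean space, and controls are measurable and bounded. A \emph{weak minimum} is a feasible pair $(x,w)$ that is optimal among the feasible pairs close to it in $L^\infty$. We put
\[
F:=(f,L)\in\R^{n+1},\qquad H(t,x,w,p):=pf+L=(p,1)F .
\]

In order to allow control constraints we work on one smooth piece of $W$ at a time. Fix a smooth embedding of an open set $O\subset\R^k$ into $W$, and identify $O$ with its image. Derivatives in $w$ are taken in the coordinates of $O$. Fix also a connected open set $\D\subset\R\times\R^n\times O$. The following hypothesis says that no control is redundant, and it is in force throughout.

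\begin{assumption}\label{immersion}
The matrix $D_wf$ is injective at every point of $\D$.
\end{assumption}

Given a trajectory, $E$ denotes the set of times at which $(t,x(t),w(t))\in\D$. Our exceptional sets of costs are null, so the results apply simultaneously to countably many sets $\D$, for instance to all the faces of a polyhedron. The next hypothesis is used only where it is mentioned.

\begin{assumption}[Analyticity and strong accessibility]\label{analytic}
The functions $f$ and $D_wL$ are real analytic on $\D$. The vector fields $X_0:=\partial_t+f\cdot\partial_x$ and $\partial_{w_1},\dots,\partial_{w_k}$ generate a Lie algebra of full rank at every point of $\D$.
\end{assumption}

\subsection{Necessary conditions}
For $e,e'\in\R^k$ we write
\[
f_e:=D_wf\,e,\qquad F_e:=D_wF\,e,\qquad [F_e,F_{e'}]:=D_xF_{e'}\,f_e-D_xF_e\,f_{e'} .
\]

\begin{definition}
An \emph{extremal} for $a$ is a triple $(x,w,p)$, defined on some compact interval, that satisfies \eqref{state} and
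\begin{equation}\label{costate}
-\dot p=H_x+a\quad\text{a.e.},\qquad H_w=0\quad\text{a.e. on }E .
\end{equation}
It is a \emph{Goh extremal} if, in addition, a.e. on $E$,
\begin{equation}\label{goh}
H_{ww}\succeq0,\qquad (p,1)[F_e,F_{e'}]=0\quad\text{for all }e,e'\in\ker H_{ww}.
\end{equation}
It is \emph{singular} at $t\in E$ if $\ker H_{ww}\neq\{0\}$ at that time.
\end{definition}

\begin{proposition}\label{necessary}
A weak minimum of $(\mathrm{OC}_a)$, with the costate determined by $p(T)=D\phi(x(T))$, is a Goh extremal.
\end{proposition}

This is classical in substance, see \cite{Goh,FT}. A proof for measurable controls is included in the Appendix. No boundary condition enters the definition of a Goh extremal. Hence Sections \ref{sec:typical} and \ref{sec:structure} also apply under endpoint constraints, whenever \eqref{goh} holds for a normal multiplier. This is the case under the hypotheses of the convergence theorem in \cite[Section 6]{AM}.

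\subsection{Geometry of the velocity set}
For fixed $(t,x)$, the map $w\mapsto F(t,x,w)$ parametrizes the velocity set. Its tangent space and its space of \emph{flat directions} are
\[
\T:=\operatorname{Im}D_wF,\qquad \N:=\{e\in\R^k:\ D^2_wF(e,e')\in\T\text{ for all }e'\in\R^k\}.
\]
Thus $\N$ is the kernel of the second fundamental form. We say that $\N$ is \emph{involutive} at a point of $\D$ if $[F_e,F_{e'}]\in\T$ there for all $e,e'\in\N$. A change of control variable depending on $(t,x)$ modifies these brackets by elements of $\T$, so the notion is intrinsic. Adding a function of $(t,x)$ to $L$ changes neither $\T$, nor $\N$, nor the brackets.

The system is \emph{partially affine} if
\[
F=F_0(t,x,u)+\sum_{i=1}^mv_iF_i(t,x,u),\qquad F_i=(f_i,L_i).
\]
In that case we take $W=U\times[0,1]^m$ with $U\subset\R^l$. We let $O$ be the product of $\operatorname{int}U$ and the relative interior of a face $\Phi$ of the cube. Then $w=(u,v_S)$, where $S$ is the set of indices that are free on $\Phi$.

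\begin{definition}
A partially affine system is \emph{developable} at a point of $\D$ if the first of the following conditions holds there, and \emph{involutive} if the second one does:
\begin{equation}\label{DI}
\operatorname{Im}D_uF_i\subset\T,\qquad [F_i,F_j]\in\T,\qquad i,j\in S .
\end{equation}
\end{definition}

Developability means that the $v_S$-directions belong to $\N$. It holds for cylinders, where $D_uF_i=0$ for $i\ge1$, and for cones $F=F_0(t,x)+vF_1(t,x,u)$ with $v>0$.

\section{Extremals for Almost Every Cost}\label{sec:typical}

We want to show that an extremal which satisfies one equation too many forces $a$ into a small set. This requires many differentiations in time, although the control is only measurable and $E$ need not contain an interval. The following lemma, proved in the Appendix, removes the difficulty.

\begin{lemma}\label{formal}
Let $X(z,\zeta)$ and $g(z,\zeta)$ be smooth vector functions on an open set. Let $z(\cdot)$ be a Lipschitz curve, $E'$ a set of times of positive measure, and $\zeta(\cdot)$ a measurable function on $E'$ such that
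\[
\dot z=X(z,\zeta),\qquad g(z,\zeta)=0\qquad\text{a.e. on }E' .
\]
Then there are $t_0\in E'$ and a smooth curve $(\tilde z,\tilde\zeta)$, equal to $(z,\zeta)$ at $t_0$, such that $\dot{\tilde z}-X(\tilde z,\tilde\zeta)$ and $g(\tilde z,\tilde\zeta)$ vanish to infinite order at $t_0$.
\end{lemma}

Consider the set
\[
\Sigma:=\{(t,x,w,p)\in\D\times\R^{n,*}:\ H_w=0\}.
\]
By Assumption \ref{immersion} it is an affine bundle over $\D$ with fibres of dimension $n-k$. It is covered by countably many charts $(t,x,y)$, where $y=(w,p')\in\R^n$ and $p'$ consists of $n-k$ components of $p$. In such a chart we write $p=P(t,x,y)$.

\begin{theorem}\label{typical}
Let $\G$ be a countable family of smooth real functions, each defined on an open subset of $\Sigma$. There is a null set $\E\subset\A_N$, of Hausdorff codimension at least $N+1-2n$, with the following property. Let $a\notin\E$ and $g\in\G$, and take any extremal for $a$. Then, at almost every $t\in E$ at which $g$ vanishes:
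\begin{itemize}
\item[(i)] all the derivatives $\partial_y^\alpha g$ vanish;
\item[(ii)] under the rank condition of Assumption \ref{analytic}, all the derivatives of $g$ on $\Sigma$ vanish.
\end{itemize}
\end{theorem}

\begin{proof}
We restrict the functions to charts, and enlarge $\G$ so that it is closed under $\partial_{y_1},\dots,\partial_{y_n}$ and $X_0$, the latter acting at fixed $y$. The family remains countable.

For $g\in\G$, the set $\{g=0,\ g_y\ne0\}$ is covered by countably many smooth graphs $y=Y(t,x,\zeta)$ with $\zeta\in\R^{n-1}$. Fix one of them. Along a smooth curve in this graph that satisfies $\dot x=f$, consider the function
\begin{equation}\label{forced}
-\frac{\dd}{\dd t}P\big(t,x,Y(t,x,\zeta)\big)-H_x .
\end{equation}
Its Taylor polynomial of degree $N$ at a time $t_0$ is an element of $\A_N$. It is given by a smooth map $\Theta$ of the variables
\[
t_0,\quad x(t_0),\quad \zeta(t_0),\ \dot\zeta(t_0),\ \dots,\ \zeta^{(N+1)}(t_0).
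\]
Their number is $1+n+(n-1)(N+2)=\dim\A_N-(N+1-2n)$. We let $\E$ be the union of the images of all these countably many maps $\Theta$. It has the stated codimension.

Suppose that an extremal for $a$ lies in one of the graphs for a set of times of positive measure. Apply Lemma \ref{formal} with $z=(t,x,p)$, the field $(1,f,-H_x-a)$ and the constraint $p-P(t,x,Y(t,x,\zeta))=0$. On the resulting smooth curve the state equation holds to infinite order at $t_0$, and \eqref{forced} agrees with $a$ to infinite order. Since $a$ is its own Taylor polynomial, $a\in\E$.

Now let $a\notin\E$. We have shown that, for each $g\in\G$, the derivative $g_y$ vanishes at almost every time at which $g$ does. The same is true of $X_0g$. Otherwise we apply Lemma \ref{formal}, with $z=(t,x)$ and $\zeta=y$, to a set of positive measure on which $g=0$, $g_y=0$ and $X_0g\neq0$. Differentiating $g$ along the smooth curve at $t_0$ gives $X_0g=0$, a contradiction.

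By induction, every word in $X_0,\partial_{y_1},\dots,\partial_{y_n}$ applied to $g$ vanishes at almost every time at which $g=0$. This contains (i). Under the rank condition, the iterated brackets of these fields span the tangent spaces of $\Sigma$. Every partial derivative of any order is then, locally, a combination of such words with smooth coefficients, and (ii) follows.
\end{proof}

\section{Structure of the Singular Arcs}\label{sec:structure}

We need two more lemmas. The first is where the sign in the Legendre-Clebsch condition is used.

\begin{lemma}\label{linear}
Let $\mathcal Q$ be a linear space of symmetric matrices of rank at most $\rho$, containing a matrix $Q\succeq0$ of rank $\rho$. Then $\ker Q\subset\ker A$ for every $A\in\mathcal Q$.
\end{lemma}

\begin{proof}
Write the matrices in blocks along $(\ker Q)^\perp\oplus\ker Q$. For small $\varepsilon$ the Schur complement of the first block of $Q+\varepsilon A$ must vanish:
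\[
\varepsilon A_{22}-\varepsilon^2A_{12}^T(Q_{11}+\varepsilon A_{11})^{-1}A_{12}=0 .
\]
Hence $A_{22}=0$ and $A_{12}^TQ_{11}^{-1}A_{12}=0$. As $Q_{11}\succ0$, we get $A_{12}=0$.
\end{proof}

The second is a version with parameters of the classical fact that flat directions integrate to affine subspaces \cite{HN}. Its proof is in the Appendix.

\begin{lemma}\label{normal}
Suppose that $\dim\N=d$ near a point of $\D$, and that $H_{ww}\succeq0$ and $\ker H_{ww}=\N$ at some point of $\Sigma$ above it. Then a local smooth change of control $w=w(t,x,u,v)$, with $v\in\R^d$, makes $F$ affine in $v$, and $\N$ becomes the space of $v$-directions.
\end{lemma}

We can now prove the central result.

\begin{theorem}[Structure of singular arcs]\label{main}
Let Assumption \ref{immersion} hold and $N\ge2n$. There is a null set $\E\subset\A_N$, of Hausdorff codimension at least $N+1-2n$ and depending only on $f$, $L$ and $\D$, such that every Goh extremal for $a\notin\E$ satisfies, for almost every $t\in E$:
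\begin{itemize}
\item[(i)] $\ker H_{ww}=\N$;
\item[(ii)] $\N$ is involutive at $(t,x(t),w(t))$.
\end{itemize}
Suppose also Assumption \ref{analytic}. Let $d$ be the minimum of $\dim\N$ over $\D$, and $\D_d$ the open dense set on which it is attained. Then:
\begin{itemize}
\item[(iii)] for almost every $t\in E$ the point $(t,x(t),w(t))$ is in $\D_d$. Near it, after a change of control, the system is partially affine with $d$ affine controls, developable and involutive, and $H_{uu}\succ0$ at that time;
\item[(iv)] if $E$ has positive measure, $\N$ is involutive on the whole of $\D_d$.
\end{itemize}
\end{theorem}

In particular, under Assumption \ref{analytic}, one point of $\D$ without flat directions is enough to give $H_{ww}\succ0$ a.e. on $E$, along all Goh extremals for almost every $a$.

\begin{proof}
Let $J\subset\{1,\dots,k\}$. On the open subset of $\Sigma$ where the principal submatrix $(H_{ww})_{JJ}$ is invertible, define vectors $e_i$, $i\notin J$, as follows: outside $J$ the components of $e_i$ are those of the $i$th basis vector, and $(H_{ww}e_i)_J=0$. Wherever $H_{ww}$ has rank $|J|$, these vectors form a basis of its kernel. Put
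\[
g^J_{ij}:=(p,1)[F_{e_i},F_{e_j}],
\]
the vectors $e_i,e_j$ being frozen when the bracket is computed. We apply Theorem \ref{typical} to the family of all $g^J_{ij}$ and all minors of $H_{ww}$.

Fix a time at which \eqref{goh} and the conclusions of that theorem hold. Let $\rho$ be the rank of $H_{ww}$, and choose $J$ with $|J|=\rho$ and $(H_{ww})_{JJ}$ invertible. The fibre of $\Sigma$ consists of those $p$ for which $(p,1)$ lies in the annihilator $\T^\perp$.

The minors of order $\rho+1$ are polynomials on this fibre, and they vanish to infinite order at $p(t)$. So they vanish on the fibre. By homogeneity, all the matrices $\lambda D_w^2F$ with $\lambda\in\T^\perp$ have rank at most $\rho$. Their common kernel is $\N$, and Lemma \ref{linear} gives (i).

At nearby points of the fibre the rank is still $\rho$, so the kernel is still $\N$ and the $e_i$ are constant. There $g^J_{ij}$ is an affine function of $p$. It vanishes at $p(t)$ by \eqref{goh}, and so does its derivative. Hence $\T^\perp$ annihilates $[F_{e_i},F_{e_j}]$, which is (ii).

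Under Assumption \ref{analytic}, the manifold $\Sigma$, the minors of order $\rho+1$ and the $g_{ij}^J$ are analytic. By Theorem \ref{typical}(ii) these functions vanish on a neighbourhood of our point in $\Sigma$. On a smaller neighbourhood $H_{ww}$ has $\rho$ positive eigenvalues and rank $\rho$, so it is positive semidefinite. The two preceding paragraphs apply at each of its points. Therefore
\begin{equation}\label{open}
H_{ww}\succeq0,\quad\ker H_{ww}=\N,\quad \N\text{ is involutive}\qquad\text{on an open subset of }\Sigma .
\end{equation}
The projection of this set is open in $\D$ and so meets $\D_d$. Thus $k-\rho=d$, and Lemma \ref{normal} yields (iii).

For (iv) we may suppose $d\geq1$. Let $\Pi$ be the orthogonal projection with kernel $\T$. Then $\N$ is the kernel of the analytic matrix $A\succeq0$ defined by $e^TAe=|\Pi D_w^2F(e,\cdot)|^2$, with the Frobenius norm. The coefficient of $s^{d-1}$ in the adjugate of $sI+A$ is analytic on $\D$, and on $\D_d$ it is a positive multiple of the projection onto $\N$. For any two of its columns $e,e'$, the analytic function $\Pi[F_e,F_{e'}]$ vanishes on an open set by \eqref{open}, hence on $\D$.
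\end{proof}

\begin{corollary}[Bang-bang principle]\label{bang}
Let the system be partially affine, let $a\notin\E$, and take any Goh extremal for $a$.
\begin{itemize}
\item[(i)] The system is developable and involutive at $(t,x(t),w(t))$ for almost every $t\in E$.
\item[(ii)] Under Assumption \ref{analytic}, either \eqref{DI} holds identically on $\D$, or $E$ is a null set.
\end{itemize}
In particular, let $U$ be open and connected. Suppose that, for each face $\Phi$ of positive dimension, Assumptions \ref{immersion} and \ref{analytic} hold on $\D=\R\times\R^n\times O$ and \eqref{DI} fails at some point. Then, for almost every $a$ and for all $T$, $x_0$ and $\phi$, every weak minimum satisfies $v(t)\in\{0,1\}^m$ a.e.
\end{corollary}

\begin{proof}
Since $H_{vv}=0$, the $v_S$-directions lie in $\ker H_{ww}$ wherever $H_{ww}\succeq0$. So (i) follows from Theorem \ref{main}(i)--(ii). If $E$ has positive measure and Assumption \ref{analytic} holds, \eqref{open} shows that the analytic functions $\Pi D_uF_i$ and $\Pi[F_i,F_j]$ vanish on an open set, hence on $\D$. The last assertion follows from Proposition \ref{necessary}.
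\end{proof}

For totally affine systems ($l=0$), condition \eqref{DI} is automatic on edges. On larger faces, (i) says that several controls can be singular together only where their fields $F_i$ are involutive in the usual sense. This is a counterpart, for each given system, of the generic result in \cite{CJT}.

\section{Persistence of Singular Arcs and Loss of Minimizers}\label{sec:persistence}

We now follow an optimal singular arc as the cost is perturbed. The next hypothesis holds in this section and in the following one.

\begin{assumption}\label{compact}
The system is partially affine, $U$ is compact, and $|f|\le C(1+|x|)$ on $[0,T]\times\R^n\times W$.
\end{assumption}

Let $(\mathrm{RP}_a)$ be the relaxed problem, whose controls are measurable families of probability measures on $W$. We use the following standard facts \cite{Gam,Warga}. Relaxed controls form a weak-$*$ compact set, and the state and the costate depend continuously, in the uniform norm, on the relaxed control and on $a$. Problem $(\mathrm{RP}_a)$ has a solution, and since the final state is free its value is the infimum of $(\mathrm{OC}_a)$. A solution is concentrated, at almost every time, on the minimizers of $H(t,x(t),\cdot,p(t))$ over $W$.

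\subsection{The reduced switching function}
Let the face $\Phi$ have dimension $d\ge1$. We identify it with $[0,1]^d$, denote its vertices by $c$, and write $z=(x,p)$.

\begin{definition}
An \emph{exposed singular arc} is a smooth curve $(\xh,\uh,\vh,\ph)$ on a compact interval $I$, satisfying the state equation, such that for every $t\in I$: the point $(t,\xh,\uh,\vh)$ is in $\D$; the set of minimizers of $H(t,\xh,\cdot,\ph)$ over $W$ is $\{\uh\}\times\Phi$; and $H_{uu}(t,\xh,\uh,c,\ph)\succ0$ for each vertex $c$.
\end{definition}

Near such an arc, the Implicit Function Theorem gives a smooth solution $u=U_c(t,z)$ of $H_u(t,x,u,c,p)=0$ close to $\uh$. We set
\[
h_c(t,z):=H(t,x,U_c,c,p),\qquad \sigma_i:=h_{c_i}-h_0,\quad i=1,\dots,d,
\]
where $c_i$ is the $i$th basis vector. The first derivatives of $h_c$ are those of $H$ with $u$ frozen.

For $(t,z)$ near the arc, a minimizer $(u,v)$ of $H$ has $u$ close to $\uh$. It has $v\in\Phi$, because $H_{v_j}\ne0$ on the arc for $j\notin S$. Write $v$ as the convex combination of the vertices whose weights are the products of the factors $v_i$ or $1-v_i$. Since $H$ is affine in $v$, each vertex $c$ of positive weight gives a minimizer $(u,c)$, and then $u=U_c$. It follows that a relaxed solution which stays near the arc satisfies
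\begin{equation}\label{inclusion}
\dot z=\sum_c\theta_c\,\vec h_c-(0,a),\qquad \theta_c>0\ \Longrightarrow\ h_c=\min_{c'}h_{c'},
\end{equation}
for a measurable probability vector $\theta(t)$. The mean of its affine control is $\bar v:=\sum_c\theta_cc$.

\begin{lemma}\label{reduction}
Suppose that $d=1$, or that the system is developable and involutive near an exposed singular arc. Put $r_c:=h_c-h_0-c\cdot\sigma$. Then, near the arc,
\begin{equation}\label{K}
|r_c|\le C|\sigma|^2,\qquad |Dr_c|+|\{\sigma_i,\sigma_j\}|\le C|\sigma| .
\end{equation}
In the second case all the $U_c$ coincide on $\{\sigma=0\}$.
\end{lemma}

\begin{proof}
For $d=1$ the left-hand sides vanish. In the second case, let $U_*(t,z)$ be the critical point of $H(t,x,\cdot,\vh(t),p)$ near $\uh$. Put $s_i:=(p,1)F_i(t,x,U_*)$ and $M:=\{s=0\}$.

On $M$ the row $(p,1)$ annihilates the space $\T$ at the control $(U_*,\vh)$. By \eqref{DI} it annihilates $D_uF_i$ and $[F_i,F_j]$. Hence $U_c=U_*$ on $M$ for all $c$, and $Ds_i$ can be computed there with $u$ frozen. In particular the vectors $D_ps_i=f_i$ are independent, and $\{s_i,s_j\}=0$ on $M$. Moreover $h_c=h_0$ and $Dh_c=Dh_0+c\cdot Ds$ on $M$. So $\sigma=0$ and $D\sigma=Ds$ on $M$, and near the arc $M$ is the regular level set $\{\sigma=0\}$. As $r_c$, $Dr_c$ and $\{\sigma_i,\sigma_j\}$ vanish on it, we get \eqref{K}.
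\end{proof}

Define
\begin{equation}\label{R}
Z_a:=\partial_t+\vec h_0-a(t)\,\partial_p,\qquad \psi^a:=Z_a\sigma,\qquad R_{ij}(t):=-\{\psi_i^0,\sigma_j\}(t,\hat z(t)).
\end{equation}
Suppose \eqref{K}, and let $\hat z$ solve \eqref{inclusion} with $a=0$ and $\sigma=0$. Then $\psi^0=\dot\sigma=0$ along $\hat z$, and $R=-\partial\ddot\sigma/\partial v$. Thus $R\succ0$ is the strengthened generalized Legendre-Clebsch condition for $\sigma$. The matrix $R$ is symmetric. Indeed, the Jacobi identity gives $R_{ji}-R_{ij}=Z_0\{\sigma_i,\sigma_j\}$, and by \eqref{K} this vanishes where $\sigma=Z_0\sigma=0$.

\begin{lemma}\label{capture}
Let $\hat z$ be a smooth solution of \eqref{inclusion} on $I$ with $a=0$, $\sigma=0$, a smooth mean $\vh(t)\in(0,1)^d$ and $R\succ0$, and let \eqref{K} hold near it. Let $I'$ be a compact interval in the interior of $I$. If $a$ and $\|z-\hat z\|_\infty$ are small enough, a solution $z$ of \eqref{inclusion} on $I$ has $\sigma=0$ on $I'$. Moreover $\bar v\to\vh$ in $L^\infty(I')$ as $(a,z)\to(0,\hat z)$.
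\end{lemma}

\begin{proof}
Write $\sigma$ and $\psi$ for the values of $\sigma$ and $\psi^a$ along $z$. Let $o(1)$ denote terms tending uniformly to zero as $(a,z)\to(0,\hat z)$. Then $\sigma,\psi=o(1)$, and \eqref{K} gives
\begin{equation}\label{sigma}
\dot\sigma=\psi+O(|\sigma|),\qquad \dot\psi=-R(\bar v-\vh)+o(1).
\end{equation}
The minimum condition in \eqref{inclusion} gives $\sigma\cdot\bar v\le\min_c\sigma\cdot c+O(|\sigma|^2)$. Since $\vh$ is interior, $\sigma\cdot(\bar v-\vh)\le-\kappa_1|\sigma|$ for some $\kappa_1>0$. The function $\Lambda:=\sigma^TR^{-1}\psi$ therefore satisfies
\[
\dot\Lambda=\psi^TR^{-1}\psi-\sigma\cdot(\bar v-\vh)+o(1)|\sigma|\ \ge\ \kappa_2\big(|\psi|^2+|\sigma|\big)\ \ge\ \kappa_3|\Lambda|^{2/3},
\]
with positive constants independent of $(a,z)$. If $\Lambda>0$ at a point of $I'$, then $\Lambda^{1/3}$ grows at rate at least $\kappa_3/3$ up to the right end of $I$. This contradicts $\Lambda=o(1)$. Reversing time excludes $\Lambda<0$. So $\dot\Lambda=0$ on $I'$, whence $\sigma=\psi=0$ there, and \eqref{sigma} gives $\bar v-\vh=o(1)$.
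\end{proof}

\subsection{The alternative}

\begin{assumption}\label{unique}
All solutions of $(\mathrm{RP}_0)$ have the same state and costate $(\xh,\ph)$. On an interval $I\subset[0,T]$ this pair belongs to an exposed singular arc with $R\succ0$.
\end{assumption}

Nothing is required of the structure of the control outside $I$.

\begin{theorem}\label{alternative}
Let Assumptions \ref{immersion}, \ref{compact} and \ref{unique} hold, and $N\geq 2n$.
\begin{itemize}
\item[(i)] Suppose that the system is developable and involutive near the arc, and let $I'$ be a compact interval in the interior of $I$. For every small $a$, the state and costate of each solution of $(\mathrm{RP}_a)$ are generated on $I'$ by an ordinary control with $v$ in the relative interior of $\Phi$. With this control they form a Goh extremal on $I'$.
\item[(ii)] Suppose that $d=1$. Suppose that the system is not developable at some point of the arc, or that Assumption \ref{analytic} holds and it is not developable at some point of $\D$. Then $(\mathrm{OC}_a)$ has no solution for all $a$ in an open subset of full measure of a neighbourhood of $0$ in $\A_N$.
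\end{itemize}
\end{theorem}

\begin{proof}
On $I$ a solution of $(\mathrm{RP}_0)$ is concentrated on $\{\uh\}\times\Phi$, and its mean is $\vh$ because the $f_i$, $i\in S$, are independent. By compactness and uniqueness, the states and costates of the solutions of $(\mathrm{RP}_a)$ tend uniformly to $(\xh,\ph)$ as $a\to0$. In both cases, Lemmas \ref{reduction} and \ref{capture} show that for small $a$ they have $\sigma=0$ on $I'$, with $\bar v$ uniformly close to $\vh$.

In case (i) the $U_c$ coincide on $I'$. So the relaxed control has the same effect there as the ordinary control $(U_0,\bar v)$, which minimizes $H$. The kernel of $H_{ww}$ consists of the $v_S$-directions, and \eqref{goh} follows from involutivity.

In case (ii), under the first hypothesis, choose $I'$ so that developability fails all along it. This is possible since failure is an open condition. Let $B$ be the set of $a$, in a small closed ball, for which some solution of $(\mathrm{RP}_a)$ has $U_0=U_1$ throughout $I'$. By compactness $B$ is closed.

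A solution of $(\mathrm{OC}_a)$ also solves $(\mathrm{RP}_a)$. Its affine control equals $\bar v\in(0,1)$ a.e. on $I'$, which forces $u=U_0=U_1$. Hence $(\mathrm{OC}_a)$ has no solution when $a$ is in the ball and outside $B$.

If $a\in B$, then $(x,(U_0,\bar v),p)$ is an extremal on $I'$ that stays in $\D$, close to the arc. It minimizes $H$, and $\ker H_{ww}$ is one-dimensional, so it is a Goh extremal. By Corollary \ref{bang}, $a\in\E$. Thus $B$ is null.
\end{proof}

Assumption \ref{unique} places no further restriction on the system, as we show next. The matrix $Q$ in the proof is the one that appears in Jacobson's sufficient conditions, see \cite{BJ}.

\begin{proposition}\label{construction}
Consider an exposed singular arc on $I=[0,T]$. Suppose that $d=1$, or that the system is developable and involutive near the arc. Then there are smooth functions $G(t,x)$ and $\phi$ such that Assumption \ref{unique} holds for this arc, with running cost $L+G$ and $x_0=\xh(0)$.
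\end{proposition}

\begin{proof}
Along the arc, let $B$ be the $n\times d$ matrix with columns $D_p\sigma_i=f_i$, and let $C:=D_x\sigma$. Then $B$ is injective, and $CB$ is symmetric by \eqref{K}. With $B^+:=(B^TB)^{-1}B^T$, the symmetric matrix
\[
Q:=-(B^+)^TC-C^TB^++(B^+)^TCBB^+
\]
satisfies $C+B^TQ=0$. Put $\delta:=x-\xh(t)$ and
\[
\Psi(t,x):=\ph\,\delta+\tfrac12\delta^TQ\delta,\qquad \phi:=\Psi(T,\cdot),\qquad G:=b(t)x+\kappa|\delta|^2,
\]
where $b:=-\dot\ph-H_x$ along the arc and $H$ refers to the original cost $L$.

By the choice of $Q$ we have $\sigma(t,x,\Psi_x)=O(|\delta|^2)$. So the values $h_c(t,x,\Psi_x)$ differ from one another by $O(|\delta|^2)$. Each of them differs from $H(t,x,\uh,c,\Psi_x)$ by $O(|\delta|^2)$ as well. Consequently
\[
\mu(t,x):=\Psi_t+\min_WH(t,x,\cdot,\Psi_x)+bx=\Psi_t+H(t,x,\uh,\vh,\Psi_x)+bx+O(|\delta|^2).
\]
The smooth part on the right has $x$-derivative $\dot\ph+H_x+b=0$ at $\xh$. Hence there is $\kappa_0$ such that $\mu(t,x)\ge\mu(t,\xh)-\kappa_0|\delta|^2$ on a bounded set containing all trajectories.

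Writing $\phi(x(T))$ as the integral of $\frac{\dd}{\dd t}\Psi(t,x(t))$, we see that every relaxed control costs at least
\[
\int_0^T\big(\mu(t,\xh)+(\kappa-\kappa_0)|\delta|^2\big)\,\dd t ,
\]
with equality for the arc. For $\kappa>\kappa_0$, each relaxed solution thus has state $\xh$ and is concentrated on $\{\uh\}\times\Phi$. Its mean is $\vh$, and so its costate is $\ph$. Finally, $G$ does not change $\sigma$, and by \eqref{R} the term $\kappa|\delta|^2$ adds $2\kappa B^TB$ to $R$. Therefore $R\succ0$ for large $\kappa$.
\end{proof}

Combining this with Theorem \ref{alternative}(i) and Corollary \ref{bang}(ii) gives an exact criterion. Note that Assumption \ref{analytic} is not affected by adding a smooth $G(t,x)$ to $L$.

\begin{corollary}\label{sharp}
Let Assumptions \ref{immersion}, \ref{analytic} and \ref{compact} hold, and suppose that an exposed singular arc exists on $[0,T]$.
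\begin{itemize}
\item[(i)] If \eqref{DI} holds identically on $\D$, there are $G$, $\phi$ and $x_0$ such that, with running cost $L+G$ and for every small $a$, each relaxed solution contains an ordinary singular Goh extremal arc in $\D$.
\item[(ii)] Otherwise, for each smooth $G$ and almost every $a$, no Goh extremal for the running cost $L+G$ spends positive time in $\D$.
\end{itemize}
\end{corollary}

\section{The Split Shooting Algorithm}\label{sec:shooting}

In the situation of Theorem \ref{alternative}(ii) no algorithm can return an ordinary minimizer. We show that the relaxed one can still be found by shooting, if $U_0$ and $U_1$ are kept separate. Let $m=1$ and $\Phi=[0,1]$. Then $\sigma=h_1-h_0$ and, with the notation \eqref{R}, solutions of \eqref{inclusion} satisfy
\[
\dot\sigma=\psi^a,\qquad \ddot\sigma=(1-\bar v)A^a_0+\bar vA^a_1,\qquad A_c^a:=(Z_a+c\,\vec\sigma)\psi^a .
\]

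\begin{assumption}\label{regular}
All solutions of $(\mathrm{RP}_0)$ have the same state and costate $(\xh,\ph)$, and the following holds along this pair.
\begin{itemize}
\item[(i)] For $c=0,1$ and all $t\in[0,T]$, the function $H(t,\xh,\cdot,c,\ph)$ has a unique minimizer over $U$. It is interior, and $H_{uu}\succ0$ there.
\item[(ii)] The zero set of $\sigma$ is a finite union of points and compact intervals in $(0,T)$, and $\sigma_p\neq0$ on it.
\item[(iii)] One has $\psi^0\ne0$ at the isolated zeros, and $A_0^0>0>A^0_1$ on the intervals.
\end{itemize}
\end{assumption}

Item (i) defines $U_c$ and $h_c$ near the whole curve and makes \eqref{inclusion} valid there. On the intervals, which we call \emph{sliding arcs}, item (iii) says that $R>0$ and that the mean control is not saturated. We do not require $U_0=U_1$ on them.

\begin{definition}[Split shooting function]
Let $\nu=(p_0,T_1,\dots,T_K)$ collect the initial costate and the junction times, and let $\hat\nu$ be its reference value. Starting from $(x_0,p_0)$, integrate
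\[
\dot z=(1-v)\,\vec h_0+v\,\vec h_1-(0,a)
\]
following the reference sequence of arcs, with $v=0$ or $v=1$ on bang arcs and $v=A^a_0/(A^a_0-A^a_1)$ on sliding arcs. The components of $\Sh(\nu,a)\in\R^{n+K}$ are: $\sigma$ at each bang-bang switch; $(\sigma,\psi^a)$ at each entry to a sliding arc; and $p(T)-D\phi(x(T))$.
\end{definition}

The function $\Sh$ is smooth near $(\hat\nu,0)$, and the system is square. The \emph{split shooting algorithm} is Newton's method for the equation $\Sh(\nu,a)=0$.

\begin{theorem}\label{shooting}
Let $m=1$, let Assumptions \ref{compact} and \ref{regular} hold, and let $N$ be large enough.
\begin{itemize}
\item[(i)] For every small $a\in\A_N$, each solution of $(\mathrm{RP}_a)$ has the reference sequence of arcs. Its parameters $\nu_a$ form a root of $\Sh(\cdot,a)$ and tend to $\hat\nu$ as $a\to0$.
\item[(ii)] For almost every small $a$, the matrix $D_\nu\Sh(\nu_a,a)$ is invertible, and the split shooting algorithm converges locally quadratically to $\nu_a$.
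\item[(iii)] If the reference sliding arcs are exposed singular arcs near which the system is developable, then for every small $a$ each $\nu_a$ yields an ordinary global minimizer of $(\mathrm{OC}_a)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) As before, $z\to\hat z$ uniformly as $a\to0$. Away from the reference zero set, $\sigma$ keeps its sign. Near an isolated zero it is strictly monotone and vanishes once. Near a sliding arc, $\sigma>0$ implies $\bar v=0$ and $\ddot\sigma>0$, while $\sigma<0$ implies $\bar v=1$ and $\ddot\sigma<0$. So $\sigma$ cannot leave zero and return to it, and its zero set there is an interval. By Lemma \ref{capture} and uniform convergence, the ends of this interval tend to the reference ones. On it $\sigma=\psi^a=\ddot\sigma=0$, which gives the feedback for $\bar v$ and the entry conditions.

(ii) The linear map $D_a\Sh(\hat\nu,0)$ involves only $a$ and $\dot a$, so it extends continuously to $C^1([0,T];\R^{n,*})$. We claim that this extension is onto. Group the components of $\Sh$ in blocks according to the time $\tau$ at which they are evaluated. Each such $\tau$ is preceded by a bang arc, and a perturbation supported near $\tau$ does not affect earlier blocks. By triangularity, it suffices to show that such perturbations act onto the block at $\tau$.

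Take $a=\varepsilon^{-1}\chi((t-\tau)/\varepsilon)\,q$, where $q\in\R^{n,*}$ and $\chi$ is smooth, supported in $(-1,0)$ and of integral one. The first variation of $z(\tau)$ tends to $(0,-q)$ as $\varepsilon\to0$. This settles the final block and, since $\sigma_p\ne0$, the bang-bang blocks. At an entry time it changes the first component of $(\sigma,\psi^a)$ by $-q\sigma_p+o(1)$, and the second by a bounded amount. Next take $a=\chi_1((t-\tau)/\varepsilon)\,q$, with $\chi_1$ smooth, compactly supported and $\chi_1(0)=1$. The variation of $z(\tau)$ now tends to zero. As $\psi^a=\psi^0-a\sigma_p$, the variation of the entry block tends to $(0,-q\sigma_p)$. The claim follows.

Polynomials are dense in $C^1$, so $D_a\Sh(\hat\nu,0)$ is onto on $\A_N$ for large $N$. Near $(\hat\nu,0)$ the set $\Sh^{-1}(0)$ is then a manifold of dimension $\dim\A_N$. By Sard's theorem almost every $a$ is a regular value of its projection to $\A_N$. For such $a$, the matrix $D_\nu\Sh$ is invertible at all the nearby roots, and Newton's method converges locally quadratically to each of them.

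(iii) By Lemma \ref{reduction}, $U_0=U_1$ on the perturbed sliding arcs. So the optimal relaxed state and cost are those of an ordinary control.
\end{proof}

In the developable case $\sigma$ and $H_v$ agree to first order on $\{\sigma=0\}$, by the proof of Lemma \ref{reduction}. The entry conditions are then the usual ones, $H_v=\dot H_v=0$, used in \cite{ABM,AM}. In general, a minimizing sequence is obtained by switching rapidly between $(U_0,0)$ and $(U_1,1)$ on the sliding arcs, in the proportions $1-v$ and $v$.

\section{Examples}\label{sec:examples}

\subsection{A tracking problem that loses its minimizer}
Consider
\begin{equation}\label{example}
\begin{array}{cl}
\text{minimize}&\displaystyle \tfrac12x_2(3)+\int_0^3\big(u^2+|x|^2+a(t)x\big)\,\dd t\\[2mm]
\text{subject to}&\dot x_1=u,\quad\dot x_2=v-\tfrac12,\quad\dot x_3=u\,(v-\tfrac12),\\[1mm]
&|u|\le1,\quad 0\le v\le1,\quad x(0)=(0,\tfrac12,0).
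\end{array}
\end{equation}
For $a=0$ the relaxed cost is at least $\frac12x_2(3)+\int x_2^2\,\dd t$, with equality only if $u=0$. This scalar problem is strictly convex in $x_2$. Its solution is $v=0,\frac12,0$ on $[0,1]$, $[1,2]$, $[2,3]$, with costate $p_2=\frac12(1-t)^2$, $0$, $\frac12(t-2)^2$ respectively. So the optimal state and costate are unique, and $p_1=p_3=0$. One computes
\[
U_c=-\tfrac12\big(p_1+(c-\tfrac12)p_3\big),\qquad \sigma=p_2-\tfrac12p_1p_3,\qquad\psi^0=-2x_2+x_1p_3+x_3p_1 .
\]
Thus $A_0^0=1$ and $A_1^0=-1$ on $[1,2]$, and Assumptions \ref{unique} and \ref{regular} hold. The vectors
\[
F_1=(0,1,u,0),\qquad D_uF=(1,0,v-\tfrac12,2u),\qquad D_uF_1=(0,0,1,0)
\]
are independent, so the system is nowhere developable. Problem \eqref{example} has a unique bang-singular-bang minimizer for $a=0$. Nevertheless, for $N\ge6$, it has no minimizer for an open set of small $a$ of full measure. For large $N$ and almost every small $a$, the split algorithm computes its relaxed solutions.

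\subsection{Epidemic and rocket models}
In the SIRS model of \cite{AM} the vaccination field does not depend on the treatment, so the velocity sets are cylinders. In rocket models where $v$ is the thrust magnitude and $u$ its direction, they are cones. Both are developable, and involutivity is automatic since $m=1$. Any optimal singular arc of these models that satisfies the hypotheses of Theorem \ref{alternative} therefore falls under its case (i).

Developability is easily destroyed. Suppose that vaccination and treatment compete for staff, so that the treatment rate $u$ of \cite{AM} becomes $u(1-\varepsilon v)$, with $\varepsilon\neq0$ small. In the notation of that article, where $S$ and $I$ are the susceptible and infected populations,
\begin{gather*}
F_1=(0,-S,\varepsilon uI,B_2),\qquad D_uF=(0,0,-(1-\varepsilon v)I,2B_3u),\\
D_uF_1=(0,0,\varepsilon I,0).
\end{gather*}
These vectors are independent wherever $S,I>0$ and $u\ne0$.

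\section{Conclusion}

For almost every linear perturbation of the cost, Goh's conditions cease to be conditions on the multiplier and become conditions on the system. Among analytic, strongly accessible systems without redundant controls, normal singular Goh extremals can then occur only in those that are locally partially affine, developable and involutive. In this class, nondegenerate optimal singular arcs persist. Outside it, such an arc with one singular control turns into a sliding regime for almost every small perturbation, and the minimizer disappears.

Our results do not cover abnormal extremals, and Sections \ref{sec:persistence} and \ref{sec:shooting} assume a free final state. When several controls are singular and \eqref{DI} fails, Corollary \ref{bang} excludes the arc, but we have not determined what replaces it.

\appendix
\section{Proof of Technical Results}

\subsection{Proof of Proposition \ref{necessary}}
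The set $E$ is a countable union of measurable sets $E'$ on which $(t,x,w)$ stays in a compact subset of $\D$. If $\bar w$ is bounded and vanishes outside $E'$, then $w+s\bar w$ is admissible for small $|s|$. The first derivative of the cost at $s=0$ is $\int H_w\bar w\,\dd t$, so $H_w=0$ a.e. on $E'$. The second derivative is
\[
\Omega(\bar w)=\bar x(T)^TD^2\phi\,\bar x(T)+\int_0^T\big(\bar x^TH_{xx}\bar x+2\bar w^TH_{wx}\bar x+\bar w^TH_{ww}\bar w\big)\,\dd t\ \ge0,
\]
where $\dot{\bar x}=f_x\bar x+f_w\bar w$ and $\bar x(0)=0$. For uniformly bounded $\bar w$ supported in $[t_0,t_0+\varepsilon]$, all terms but the last are $O(\varepsilon^2)$. Hence $H_{ww}\succeq0$ a.e. on $E'$.

Let $e_1(t),e_2(t)$ be the orthogonal projections of two basis vectors onto $\ker H_{ww}$, extended by zero outside $E'$. Put $b_i:=f_we_i$ and $c_i:=e_i^TH_{wx}$, and let $t_0<T$ be a Lebesgue point of these functions. Take a smooth plane curve $y$ with $y(0)=y(1)=0$. On $[t_0,t_0+\varepsilon]$ set $\bar w:=\sum_iy_i'(s)e_i(t)$ with $s=(t-t_0)/\varepsilon$, and set $\bar w:=0$ elsewhere. Then $\bar x=\varepsilon\sum_iy_i(s)b_i(t_0)+o(\varepsilon)$ on this interval, and $\bar x=o(\varepsilon)$ afterwards. The last term of $\Omega$ vanishes, so
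\[
\Omega(\bar w)=2\varepsilon^2\,(c_1b_2-c_2b_1)(t_0)\int_0^1y_1'y_2\,\dd s+o(\varepsilon^2).
\]
The integral can have either sign. Thus $c_1b_2=c_2b_1$ at $t_0$, which is the bracket condition in \eqref{goh}. \qed

\subsection{Proof of Lemma \ref{formal}}
Put $\Gamma(t):=(z(t),\zeta(t))$. Among the smooth embedded submanifolds of the given open set that contain $\Gamma(t)$ for a subset of $E'$ of positive measure, choose one, $Y$, of least dimension. Replace $E'$ by that subset. Then:

\smallskip
$(*)$ \emph{If a smooth function on $Y$ vanishes at $\Gamma(t)$ for a.e. $t\in E'$, it vanishes there to infinite order for a.e. $t\in E'$.}
\smallskip

\noindent Indeed, the set where the function vanishes and its differential does not is a submanifold of smaller dimension, so it is visited for a null set of times. One then repeats the argument with the partial derivatives in charts. Property $(*)$ remains true when $Y$ is replaced by an open subset and $E'$ by a subset of positive measure that is mapped into it.

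After such a reduction, the differential of the projection $z|_Y$ has the same rank $r$ at all points $\Gamma(t)$, and $Y$ has coordinates $(z',s)$ in which $z'$ consists of $r$ components of $z$. The remaining components are $z''=h(z',s)$ on $Y$. The rank condition gives $h_s=0$ at $\Gamma(t)$. By $(*)$, $h_s$ vanishes there to infinite order for a.e. $t\in E'$. We claim that
\begin{equation}\label{chain}
\dot z''=h_{z'}\,\dot z'\qquad\text{a.e. on }E',
\end{equation}
although $s(t)$ is only measurable.

Let $\mu$ be the image of the Lebesgue measure on $E'$ under $t\mapsto(t,s(t))\in\R^D$. The derivative of the Lebesgue measure of $\R^D$ with respect to $\mu$ is finite $\mu$-a.e. \cite[Theorem 2.12]{Mat}. So for a.e. $t\in E'$ there is $\kappa>0$ such that the ball of centre $(t,s(t))$ and small radius $\varrho$ has $\mu$-measure at least $3\kappa\varrho^D$. Hence there is $\tau\in E'$ with
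\[
\kappa\varrho^D\le|\tau-t|\le\varrho,\qquad|s(\tau)-s(t)|\le\varrho .
\]
Since $z'$ is Lipschitz and $h_s$ vanishes to infinite order at $\Gamma(t)$,
\[
h(z'(\tau),s(\tau))-h(z'(\tau),s(t))=O(\varrho^{D+1})=o(|\tau-t|).
\]
If $z$ is differentiable at $t$, we divide $z''(\tau)-z''(t)$ by $\tau-t$, let $\varrho\to0$, and obtain \eqref{chain}.

Split $X=(X',X'')$ in the same way as $z$. By \eqref{chain} and $(*)$, there is $t_0\in E'$ such that the functions $X''-h_{z'}X'$ and $g$, restricted to $Y$, vanish to infinite order at $\Gamma(t_0)$. The curve in $Y$ through $\Gamma(t_0)$ defined by $\dot z'=X'$ and $\dot s=0$ has the required properties. \qed

\subsection{Proof of Lemma \ref{normal}}
By Assumption \ref{immersion} we may take $k$ components of $f$ as the control. After reordering, $F=(w,\tilde F(t,x,w))$, and $\N$ is the common kernel of the Hessians in $w$ of the components of $\tilde F$. Let $\eta:=\lambda\tilde F$, where the constant row $\lambda$ is the part of the given $(p,1)$ that multiplies $\tilde F$. The kernel of $\eta_{ww}$ contains $\N$ and equals it at the given point, so it equals $\N$ nearby.

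Split $w=(w',v)$, with $v\in\R^d$, so that $\eta_{w'w'}$ is invertible, and put $u:=\eta_{w'}^T$. Then $(u,v)$ are coordinates depending smoothly on $(t,x)$, which we now omit. The map $\eta_w$ has constant rank $k-d$. Therefore its last $d$ components are functions $q(u)$ of $u$ alone, and the $v$-directions at fixed $u$ span $\N$.

The function $\eta^*:=u^Tw'+q(u)v-\eta$ has differential $w'^T\dd u+(\dd q)\,v$. So it depends only on $u$, and
\[
w'=\nabla\eta^*(u)-\sum_{i=1}^dv_i\nabla q_i(u).
\]
Thus $w$ is affine in $v$. The matrix $\tilde F_w$ is constant along $\N$, hence independent of $v$. It follows that $\tilde F$ is affine in $v$ as well. \qed

\end{document}
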